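# Submodularity and its limits for identical tasks with time windows

Claude

*Autonomous unpublished manuscript*

**Abstract** For identical tasks with a common time window, the convex hull of the cumulative constraint is a generalized polymatroid. It is described by the smallest and the largest total start time of each set of tasks. We show that, once each task has its own window, computing one such bound is strongly NP-hard for every fixed capacity and every fixed integer processing time $p\ge 2$. In particular, minimizing total weighted completion time on one machine, subject to release dates and deadlines, is strongly NP-hard for jobs of length two and weights zero or one. We then locate the boundary in a general setting. Fix a finite permutation-invariant constraint on $k$ variables and repeat it over consecutive periods, with exactly $k$ variables falling in each period. If its vectors of value counts are the integer points of a submodular base polytope, the convex hull under time windows has a polynomial-size extended formulation. Otherwise, linear optimization is strongly NP-hard, and some instances with $n$ variables need formulations of size $2^{\Omega(\sqrt n)}$. The same lower bound holds for the cumulative constraint with $p\ge2$. The method also gives the strong NP-hardness of single-machine weighted tardiness with release dates, for every fixed $p\ge 2$.

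**Keywords** Submodular system · Global constraint · Cumulative · Time windows · Equal processing times · Extension complexity

**Mathematics Subject Classification** 90C27 · 90B35 · 90C57 · 68Q17

## 1 Introduction

A solver that combines Constraint Programming with Mathematical Programming needs linear descriptions of its global constraints. Such descriptions are known for alldifferent [23] and, in part, for cumulative [12]. Queyranne and Schulz [17] found supermodular structure in the scheduling of unit jobs. Magos and Mourtos [15] proposed submodularity as a common framework for such results. They proved that the cumulative constraint on identical tasks with a common window has a generalized polymatroid as its convex hull, and they asked for further constraints to be studied in this way. A common window, however, does not survive the first branching decision or the first round of bound propagation. We therefore ask when a good linear description persists after the bounds of individual variables have been tightened.

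For identical tasks the known results are encouraging. Feasibility with individual windows is decidable in polynomial time [8, 20], and the sum of all start times can be minimized efficiently [20]. On one machine, the exact bounds of each start time can be computed as well [1]. Without deadlines, every nonnegative weighted sum can be minimized [2, 3]. Hardness is known when the domains have holes [1], and for the number of tardy jobs when the number of machines is part of the input [11]. To our knowledge, the complexity of a weighted sum under both release dates and deadlines was undetermined; see [14] for a survey of these problems.

We settle this question. For every fixed capacity and every fixed integer processing time $p\ge2$, it is strongly NP-hard to find the smallest total start time of a given set of tasks (Theorem 11). Thus even the best right-hand side of one inequality of the form used in [15] is hard to compute. We next prove a dichotomy for the periodic repetition of any finite permutation-invariant constraint (Theorem 18). Such a constraint keeps polynomial-size formulations under time windows exactly when it is submodular with respect to its *values*. Submodularity with respect to its variables, the property studied in [15], does not suffice.

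The positive half of the dichotomy is a standard use of polymatroid intersection [5], in the spirit of the flow model for cardinality constraints [18]. For domains with holes, deriving hardness from the failure of an exchange axiom goes back to work on general factors and bounded fanout [4, 6]. Our contribution is to obtain hardness from intervals and linear objectives alone.

The same method applies to single-machine weighted tardiness with release dates and equal processing times, which was left open in [22]. We recall a 2026 preprint announcing the strong NP-hardness of that problem by a reduction from maximum cut, but we have not been able to confirm the reference. We therefore claim no priority for the case where the processing time is part of the input. Theorem 13 treats every fixed processing time $p\ge2$.

## 2 Background

### 2.1 Polytopes and extended formulations

For a vector $x$ and a set $K$ of indices, we write $x(K)=\sum_{j\in K}x_j$. The unit vectors are denoted by $e_t$.

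**Definition 1** The *extension complexity* $\mathrm{xc}(P)$ of a polytope $P$ is the least number of facets of a polyhedron that has $P$ as an affine image.

Passing to a face or to an affine image does not increase extension complexity. Let $\mathrm{COR}(q)$ be the convex hull of the vectors $\big((x_u)_u,(x_ux_v)_{u<v}\big)$ with $x\in\{0,1\}^q$. An exponential lower bound for this polytope was first proved in [7]. We use the following version.

**Theorem 2** ([13]) $\mathrm{xc}(\mathrm{COR}(q))\ge (3/2)^q$.

Our reductions start from unweighted maximum cut and from maximum independent set in planar graphs. Both are NP-hard [9].

### 2.2 Submodularity

A set function $b$ is *submodular* if $b(A\cup B)+b(A\cap B)\le b(A)+b(B)$ for all $A,B$. We always assume $b(\emptyset)=0$. The *base polytope* of $b$ consists of the vectors $x$ with $x(A)\le b(A)$ for all $A$, and with equality for the whole ground set. Three classical results are needed.

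**Theorem 3** ([5]) *If $b_0,b_1$ are integer-valued, nondecreasing and submodular on the same ground set, then $\{y\ge0: y(F)\le b_i(F) \text{ for all } F \text{ and } i=0,1\}$ is an integral polytope.*

**Theorem 4** ([16, Chapter 4]) *A finite nonempty set $H$ of integer vectors is the set of integer points of the base polytope of an integer-valued submodular function if and only if it has the following exchange property: whenever $h,h'\in H$ and $h_t>h'_t$, there is $t'$ with $h_{t'}<h'_{t'}$ and $h-e_t+e_{t'}\in H$.*

**Theorem 5** ([10]) *A nonempty family of sets of equal size is the family of bases of a matroid if and only if every edge of the convex hull of its incidence vectors is parallel to some $e_t-e_{t'}$.*

## 3 The Cumulative constraint with identical tasks and time windows

Let $N$ be a set of tasks with the same resource consumption and the same integer processing time $p$. The resource can process $\delta$ of them at once. Task $j$ must start in its *window* $[r_j,\bar r_j]$, whose ends are nonnegative integers. It is *fixed* if $r_j=\bar r_j$. A *schedule* is a vector $s\in\mathbb R^N$ such that

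$$|\{j\in N: s_j\le t<s_j+p\}|\le\delta\quad\forall t\in\mathbb R,\qquad r_j\le s_j\le \bar r_j\quad\forall j\in N. \tag{1}$$

Let $P_S$ be the convex hull of the schedules. When it is nonempty, put

$$f(K)=\min_{s\in P_S}s(K),\qquad g(K)=\max_{s\in P_S}s(K),\qquad K\subseteq N.$$

If all windows coincide, $f$ and $g$ have closed forms, and $P_S$ is described by the inequalities $f(K)\le s(K)\le g(K)$ [15, Proposition 6 and Theorem 8]. We study these functions for arbitrary windows.

**Lemma 6** *The polytope $P_S$ is the convex hull of the integer schedules. Moreover, for any $\delta$, an instance of capacity one can be turned into an equivalent instance of capacity $\delta$ by adding fixed tasks.*

*Proof* The resource condition says that among any $\delta+1$ tasks there are two whose start times differ by at least $p$. For $\xi\in[0,1)$, the map $s_j\mapsto\lfloor s_j+\xi\rfloor$ preserves this condition and the windows. The average of the rounded schedules over $\xi$ is $s$.

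For the second claim, fix $\delta-1$ additional tasks at each of the times $0,p,2p,\dots$, up to the latest possible completion time. They leave one unit of capacity throughout. □

Until Theorem 11, we take $\delta=1$ and $p\ge2$, and all schedules are integer. The following structure divides time into positions, each of which leaves at most one unit of freedom.

**Definition 7** A *frame* consists of positions $0,\dots,M$, a set of *slots* among $1,\dots,M-1$, and a disjoint set of *stops* among $1,\dots,M$. The *base time* of position $i$ is

$$\beta_i=pi+|\{\text{stops } i'\le i\}|.$$

Every position $i$ that is not a slot has a task of its own, called a *filler*. Its window is $\{\beta_i\}$ if $i$ is a stop and $[\beta_i,\beta_i+1]$ otherwise.

**Lemma 8** *Consider a schedule of the fillers together with as many further tasks as there are slots, the latter all starting in $[\beta_0,\beta_M]$. Number the tasks $0,\dots,M$ in order of their start times. Then every filler receives the number of its position, and the task in position $i$ starts at $\beta_i$ or $\beta_i+1$. Call the position* late *in the second case. If position $i$ is late and $i+1$ is not a stop, then position $i+1$ is late.*

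*Proof* Since $p\ge2$, the fillers run in the order of their positions, and no further task precedes the first filler or follows the last. Let $i<i'$ be the positions of two consecutive fillers. Whether or not $i'$ is a stop, the second filler starts no later than $\beta_i+p(i'-i)+1$. The first starts no earlier than $\beta_i$. Hence at most $i'-i-1$ tasks fit between them.

These numbers add up to the number of slots, so each is attained. The same two bounds place the task in an intermediate position $i''$ within $[\beta_{i''},\beta_{i''}+1]$. The last claim follows from $\beta_{i+1}=\beta_i+p$. □

We now encode a planar graph $(V,E)$. Each vertex becomes a chain of tasks whose windows run back and forth between the two halves of the horizon. Each edge becomes a place where one chain can delay another by one unit.

*Layout.* By [19, 21], a visibility representation of the graph can be computed in polynomial time. It lies on a grid with columns $1,\dots,W$ and rows $1,\dots,U$, where $W$ and $U$ are polynomially bounded. Each vertex $v$ occupies the cells of one column $c(v)$ in an interval $I(v)$ of rows, and different vertices occupy different cells. Each edge $uv$ has a row in $I(u)\cap I(v)$ in which no occupied cell lies between those of $u$ and $v$.

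Replace every row by $|E|+2$ copies, and move the $e$-th edge to copy $e+1$ of its row. We continue to write $U$ and $I(v)$ for the enlarged grid. Different edges now have different rows, and no edge uses the first or last row of any $I(v)$.

*Stations.* Put $Z=2(U+1)W+1$. If $i$ is the first row of $I(v)$ and $a=iW+c(v)$, the *path* of $v$ is the sequence of $2|I(v)|-1$ integers

$$a,\quad Z-a,\quad a+W,\quad Z-a-W,\quad a+2W,\quad\dots$$

Its members are called *stations*. The first, third, fifth and so on are the *left* stations. They are the numbers $i'W+c(v)$ with $i'\in I(v)$, and they are less than $Z/2$. The others are the *right* stations, and they exceed $Z/2$. All stations of all paths are distinct.

Two consecutive stations of a path form a *link*. The link has *type 0* if their sum is $Z$ and *type 1* if their sum is $Z+W$. Along each path the types alternate, starting with 0 and ending with 1.

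For an edge $uv$ in row $i$ with $c(u)<c(v)$, call $iW+c(u)$ its *sender* and $iW+c(v)$ its *receiver*. Both are interior stations of their paths, no station lies numerically between them, and no station serves two edges. Let the path of $v$ have $n_v$ interior stations, of which $\sigma_v$ are senders and $\varrho_v$ are receivers. Define

$$L_v=1+pn_v+\sigma_v-\varrho_v,\qquad G=Z(Z+p+1)+\sum_{v\in V}L_v+3. \tag{2}$$

*Frame.* Take $M=ZG$. An end station $a$ of a path has the single slot $aG$. An interior station $a$ has the two slots $aG$ and $aG+1$. The stops are the positions $aG-1$, where $a$ is a station that is not a receiver.

*Tasks.* A link with left station $a$ and right station $b$ has two tasks.

- The window of its *outer* task runs from the base time of the first slot of $a$ to that of the second slot of $b$.
- The window of its *inner* task runs from the base time of the last slot of $a$ to that of the first slot of $b$.

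We then increase by one the lower bounds of the following tasks:

- the inner task of the first link of every path;
- the inner task of the type 1 link at every sender;
- the outer task of the type 1 link at every receiver.

A path with $\ell$ links has $2\ell$ tasks and $2\ell$ slots, so Lemma 8 applies. Let $K$ consist of the tasks of all type 1 links and, for each $v$, the $L_v$ fillers that immediately follow the slot of the first station of $v$. By (2), these positions are neither stops nor slots.

Call a schedule *proper* if every link task occupies a slot at one of the two stations of its link.

**Lemma 9** *Proper schedules exist. The minimum of $s(K)$ over them is $\kappa-\alpha$, where $\alpha$ is the independence number of the graph and $\kappa$ is computable in polynomial time.*

*Proof* Consider a proper schedule. The first station of a path holds exactly one task of the first link. By induction along the path, every link has one task at each of its two stations. Thus every station $a$ other than the first of a path holds exactly one type 1 task. Call the start time of this task minus $\beta_{aG}$ the *offset* of $a$. Then

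$$s(K)=\kappa_0+\text{(sum of the offsets)}+\text{(number of late fillers in } K), \tag{3}$$

where $\kappa_0$ is a sum of base times that does not depend on the schedule.

Put $x_v=1$ if the first station of $v$ holds the outer task, and $x_v=0$ otherwise.

Suppose $x_v=0$. Then that station is late, and by Lemma 8 so are the $L_v$ fillers after it. All offsets on the path are nonnegative. The offset of a receiver is at least one, by the lower bounds of its two type 1 tasks.

Suppose $x_v=1$. At an interior station, the inner tasks of the two incident links can use only one and the same slot. It is the second slot at a left station and the first slot at a right station. By induction, every link of the path has its inner task at the station further along the path. Consequently, the type 1 task occupies the second slot at every interior station. Each of these offsets is at least $p$.

In this second case, the second slot of a sender is also late, so its offset is $p+1$. No stop separates it from the slots of its receiver. By Lemma 8, both of those slots are late.

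We obtain the following lower bounds for the terms of (3) that belong to $v$.

| Term | Lower bound |
|---|---|
| late fillers in $K$ | $L_v(1-x_v)$ |
| offset of a sender | $(p+1)x_v$ |
| offset of the receiver of an edge $uv$ | $1+(p-1)x_v+x_ux_v$ |
| offset of any other interior station | $px_v$ |
| offset of the last station | $0$ |

Summing them and using (2) gives

$$s(K)\ \ge\ \kappa-\sum_{v\in V}x_v+\sum_{uv\in E}x_ux_v,\qquad \kappa=\kappa_0+|E|+\sum_{v\in V} L_v. \tag{4}$$

Conversely, take any $x\in\{0,1\}^V$. On the path of $v$, put each inner task at the further station of its link if $x_v=1$, and at the nearer one if $x_v=0$. Put each outer task at the other station. Every interior station receives one inner task, which takes its only possible slot, and one outer task, which takes the other slot.

Start all tasks as early as this order and the lower bounds permit. Delays arise only from the increased lower bounds. They equal one unit, and they vanish at the next stop. Every right station is preceded by a stop, so all upper bounds are met. The only delay that passes between stations goes from a sender on a path with $x_u=1$ to its receiver. Hence this is a proper schedule that attains every bound in the table.

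Finally, the minimum of $-\sum x_v+\sum x_ux_v$ is $-\alpha$. Indeed, if $x_u=x_v=1$ on an edge, setting one of them to zero does not increase the expression. □

The windows have only two midpoints when measured in stations. This is why two weights suffice to make the tasks stay at the ends of their windows.

**Lemma 10** *Every schedule that minimizes $s(K)$ is proper.*

*Proof* For a link task $j$, let $a_j<b_j$ be the stations of its link, and let $z_j$ be the station whose slot it occupies. By Lemma 8 and the windows, $a_j\le z_j\le b_j$. Every slot is filled exactly once, so $\sum z_j$ and $\sum z_j^2$ are the same in all schedules. Let $J$ be the set of type 1 tasks. Since $a_j+b_j$ equals $Z+W$ on $J$ and $Z$ elsewhere,

$$\sum_j (z_j-a_j)(b_j-z_j)=W\sum_{j\in J}z_j+\text{constant}. \tag{5}$$

The left-hand side is nonnegative, and it vanishes exactly for proper schedules. Therefore $\sum_{j\in J}z_j$ has one value on all proper schedules and is larger by at least one on all others.

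There are at most $Z$ stops, so $0\le s_j-pGz_j\le Z+p+1$ for each link task. Also $|J|\le Z$. It follows that $s(K)$ is the sum of $pG\sum_{j\in J}z_j$, the base times of the fillers in $K$, and a remainder between $0$ and $Z(Z+p+1)+\sum L_v$. The remainder is less than $G$. Hence every improper schedule costs more than every proper one. □

**Theorem 11** *For all fixed integers $p\ge2$ and $\delta\ge1$, computing $f(K)$ for a feasible instance of (1) and a set $K\subseteq N$ is strongly NP-hard. The same holds for $g(K)$.*

*Proof* The construction has $ZG+1$ tasks, and all its numbers are polynomially bounded in the size of the graph. Lemmas 9 and 10 give $f(K)=\kappa-\alpha$ for $\delta=1$. Lemma 6 extends this to real start times and to every $\delta$. Reflecting the time axis exchanges minimization and maximization, which proves the claim for $g$. □

**Corollary 12** *The problem $1\,|\,r_j,\bar d_j,p_j=2\,|\sum w_jC_j$ is strongly NP-hard. This holds for weights in $\{0,1\}$, and also for positive weights taking two distinct values.*

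*Proof* Set $\bar d_j=\bar r_j+2$. For positive weights, minimize $s(N)+Q\,s(K)$ with $Q=1+\sum_j\bar r_j$. □

The hypotheses are sharp in several directions. For $p=1$ the problem is a transportation problem. It is also polynomial for equal weights [20], for nonnegative weights without deadlines [3], and for a common window [15].

Hardness persists when the deadlines are replaced by tardiness penalties. The proof is given in the Appendix.

**Theorem 13** *For every fixed integer $p\ge2$, the problem $1\,|\,r_j,p_j=p\,|\sum w_jT_j$ is strongly NP-hard.*

The next section explains the difference between $p=1$ and $p\ge2$ in terms of submodularity.

## 4 The polytope of a repeated symmetric constraint

A *symmetric constraint* is a nonempty set $R\subseteq\{0,\dots,T-1\}^k$, $k\ge1$, that is invariant under permutations of the coordinates. The *count vector* of a tuple records how often each value occurs in it. The constraint is determined by the set $H\subseteq\mathbb Z_+^T$ of the count vectors of its tuples.

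Divide the values $0,\dots,mT-1$ into $m$ consecutive *periods* of length $T$. The constraint $R^{[m]}$ has $mk$ variables. It requires the count vector within each period to belong to $H$. Thus exactly $k$ variables fall in each period and satisfy $R$ there, but the choice of these variables is free.

Given nonempty domains $D=(D_j)$, let $P(R,m,D)$ be the convex hull of the solutions with $s_j\in D_j$ for all $j$. Put $A=\{(j,t):t\in D_j\}$. A solution can also be encoded by the vector $y\in\{0,1\}^A$ with $y_{jt}=1$ exactly when $s_j=t$. Let $Y(R,m,D)$ be the convex hull of these vectors. Domains that are integer intervals are again called windows.

**Definition 14** The constraint $R$ is *value-submodular* if $H$ is the set of integer points of the base polytope of an integer-valued submodular function on $\{0,\dots,T-1\}$.

*Example 1* Suppose each value may be used at most $\delta$ times, where $k\le\delta T$. This constraint is value-submodular, with $b(B)=\min\{k,\delta|B|\}$. It includes alldifferent and the cumulative constraint with $p=1$.

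For $p\ge2$, take instead $T=3p+1$ and

$$R_p=\{(t,t')\in\{0,\dots,p+1\}^2:\ |t-t'|\ge p\}.$$

This is a cumulative constraint on two tasks with a common window, so its convex hull is a generalized polymatroid [15]. Its sets of values are $\{0,p\}$, $\{0,p+1\}$ and $\{1,p+1\}$. In the first set, $0$ cannot be replaced by either member of the third. By Theorem 4, $R_p$ is not value-submodular.

**Proposition 15** *Let $R$ be value-submodular, with function $b$. For arbitrary domains, $Y(R,m,D)$ is described by*

$$y\ge0,\qquad \sum_{t\in D_j}y_{jt}=1\quad\forall j,\qquad \sum_{(j,t)\in A,\ t-iT\in B}y_{jt}\le b(B)\quad\forall i,B, \tag{6}$$

*where $0\le i<m$ and $B\subseteq\{0,\dots,T-1\}$.*

*Proof* Since $b(B)=\max_{h\in H}h(B)$, the function $b$ is nondecreasing. For $F\subseteq A$, let $b_0(F)$ be the number of variables occurring in $F$. Let $b_1(F)=\sum_i b(B_i)$, where $B_i$ is the set of $t\in\{0,\dots,T-1\}$ such that $iT+t$ occurs in $F$. Both functions are nondecreasing and submodular.

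System (6) describes the face $y(A)=mk$ of the polytope in Theorem 3, so it is integral. At an integer point, each period contains at most $k$ variables, hence exactly $k$. Its count vector therefore lies in the base polytope of $b$ and belongs to $H$. Conversely, every solution satisfies (6). □

The next statement holds for every symmetric constraint. It shows that windows and a linear objective can simulate arbitrary domains and arbitrary costs on individual values.

We use the following device. Choose $h^\circ\in H$ minimizing $\sum_t t\,h_t$, and choose $t^\circ$ with $h^\circ_{t^\circ}\ge1$. A *vacancy* is a period containing $k-1$ fixed variables with count vector $h^\circ-e_{t^\circ}$. Exactly one more variable must fall in it. The value at distance $t^\circ$ from the start of the period is the *time* of the vacancy. By the choice of $h^\circ$, this is the smallest admissible value for the additional variable.

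**Proposition 16** *Fix $R$. Given arbitrary domains $D$ for $R^{[m]}$, one can construct in polynomial time windows $D'$ for $R^{[m']}$, $m'=m+|A|$, with the following properties.*

*(i) $Y(R,m,D)$ is an affine image of a face of $P(R,m',D')$.*

*(ii) Let $c\in\mathbb Z^A$ and $\gamma\in\mathbb Z$ be given in unary. Deciding whether some solution has $cy\le\gamma$ reduces in polynomial time to minimizing over $P(R,m',D')$ a linear function with positive, polynomially bounded integer coefficients.*

*Proof* After the $m$ original periods, append one vacancy for each $a=(j,t)\in A$. Keep the vacancies with the same $j$ consecutive. Write $t_a=t$, and let $\tau_a$ be the time of the vacancy of $a$. Besides the fixed variables of the vacancies, the new instance has

- a variable $s_a$ with window $[t_a,\tau_a]$, for each $a\in A$;
- a variable $s_j^*$ for each original variable $j$, whose window runs from the first to the last of the times $\tau_{(j,t)}$.

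The number of variables is $|A|(k-1)+|A|+mk=m'k$, as required.

Put $\theta=mT-\frac12$, $\varphi(t)=\max\{0,t-\theta\}$ and $w_a=(\tau_a-\theta)/(\tau_a-t_a)$. Consider the affine function

$$\Phi(s)=\sum_{a}w_a(s_a-t_a)+\sum_j(s_j^*-\theta)-\sum_a(\tau_a-\theta).$$

On solutions it can be written as

$$\Phi(s)=\sum_a\big[w_a(s_a-t_a)-\varphi(s_a)\big]+\Big[\sum_a\varphi(s_a)+\sum_j\varphi(s_j^*)-\sum_a\varphi(\tau_a)\Big]. \tag{7}$$

Each bracket in the first sum is the height of a chord above the convex function $\varphi$. Since $t_a<\theta<\tau_a$, it is zero at the two ends of the window and positive between them. The last bracket is nonnegative, because each vacancy receives exactly one of these variables, at its time or later. It is zero exactly when every vacancy is filled at its time. Hence $\Phi\ge0$ is valid.

Consider a solution with $\Phi=0$. The $|D_j|$ vacancies of $j$ can be filled only by $s_j^*$ and the variables $s_{(j,t)}$, and $s_j^*$ fills one of them. So exactly one variable $s_{(j,t)}$ takes its lower bound $t$. These are the only variables in the original periods. Therefore

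$$y_a(s)=\frac{\tau_a-s_a}{\tau_a-t_a} \tag{8}$$

encodes a solution of the original instance. Every original solution arises in this way: let $s_j^*$ fill the one vacancy of $j$ that is left open. This proves (i).

For (ii), put $L=m'T$. Each bracket in the first sum of (7) is a multiple of $1/(2(\tau_a-t_a))$, and the last bracket is an integer. Thus $\Phi>0$ implies $\Phi\ge1/(2L)$ on solutions. Also $w_a\ge1/(2L)$. Define

$$\Lambda=1+|\gamma|+\sum_a|c_a|,\qquad \Psi(s)=c\,y(s)+2L\Lambda\,\Phi(s).$$

Since $0\le y_a(s)\le1$, we have $\Psi\ge\gamma+1$ whenever $\Phi>0$. So some solution has $\Psi\le\gamma$ if the answer is yes, and all solutions have $\Psi\ge\gamma+1$ otherwise.

The coefficients of all $s_a$ and $s_j^*$ in $\Psi$ are positive. Multiply $\Psi$ by $Q=m'kL$ and round these coefficients up. The error on any solution lies in $[0,Q)$, so the two cases remain separated. Giving the remaining, fixed variables coefficient one adds a constant. □

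It remains to exploit a failure of the exchange property when the domains are arbitrary.

**Proposition 17** *Fix $R$ that is not value-submodular. For every $q\ge3$, one can construct in polynomial time domains $D$ for $R^{[m]}$, with $m,|A|=O(q^2)$, and an inequality $\Gamma(y)\ge0$ that is valid for $Y(R,m,D)$, such that a coordinate projection maps the face $\Gamma=0$ onto $\mathrm{COR}(q)$. The affine function $\Gamma$ has polynomially bounded integer coefficients.*

*Proof* Let $h,h',t$ violate the exchange property of Theorem 4, and let $\hat h$ be the componentwise minimum of $h$ and $h'$. Form a ground set with $|h_i-h'_i|$ elements of value $i$, for each $i$. Let $\mathcal B$ be the family of subsets $S$ for which $\hat h$ plus the count vector of $S$ belongs to $H$.

All members of $\mathcal B$ have the same size. The two members corresponding to $h$ and $h'$ violate the basis exchange axiom. By Theorem 5, the convex hull of $\mathcal B$ has an edge joining sets $X_0,X_1$ with

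$$d=|X_0\setminus X_1|=|X_1\setminus X_0|\ge2 .$$

Choose an integer vector $\lambda$ such that $\lambda(S)$ is minimized over $\mathcal B$ exactly at $X_0$ and $X_1$. These choices depend only on $R$.

A *switch* consists of one main period and $2d$ vacancies, called *sockets*, one for each $z\in X_0\triangle X_1$. The main period contains $k-d$ fixed variables, whose count vector is $\hat h$ plus that of $X_0\cap X_1$. Each $z\in X_0\triangle X_1$ has a variable with two possible values: the value of $z$ in the main period, and the time of its socket. No other variable will have access to the main period.

In any solution, let $S$ consist of $X_0\cap X_1$ and the elements whose variables lie in the main period. Then $S\in\mathcal B$. Define $\Gamma$ as the sum of $\lambda(S)-\lambda(X_0)$ over all switches. It is affine in $y$ and nonnegative. When $\Gamma=0$, each switch has a *state* $\epsilon\in\{0,1\}$, meaning that $S=X_\epsilon$.

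Label the sockets of $X_\epsilon\setminus X_{1-\epsilon}$ by $(\epsilon,1),\dots,(\epsilon,d)$. In state $\epsilon$, exactly these sockets are *open*, that is, each needs one further variable.

Take one switch $[u,v]$ for each ordered pair of distinct $u,v\in\{1,\dots,q\}$. For each $u$, order the switches $[u,\cdot]$ cyclically. Add the following variables, where a socket stands for its time.

- For each switch and each $i=2,\dots,d$, add a variable whose domain consists of socket $(1,i)$ of this switch and socket $(0,i)$ of the next.
- For $u<v$ and $\epsilon\in\{0,1\}$, add a variable $\zeta_{uv}^\epsilon$ whose domain consists of socket $(\epsilon,1)$ of $[v,u]$ and sockets $(0,1)$ and $(1,1)$ of $[u,v]$.

There are $3d$ non-fixed variables per switch, which is the number of places to be filled.

Suppose $\Gamma=0$. A variable of the first kind forces exactly one of its two sockets to be open. As $d\ge2$, consecutive switches have equal states. So all switches $[u,\cdot]$ have a common state $x_u$.

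For $u<v$, the open socket $(x_v,1)$ of $[v,u]$ can be filled only by $\zeta_{uv}^{x_v}$. The other variable of this pair must fill socket $(x_u,1)$ of $[u,v]$. Conversely, these rules give a solution with $\Gamma=0$ for every $x\in\{0,1\}^q$.

The state $x_u$ is a coordinate of $y$: it indicates that the variable of a chosen element of $X_1\setminus X_0$ lies in the main period of a chosen switch $[u,\cdot]$. The product $x_ux_v$ is also a coordinate: it indicates that $\zeta_{uv}^0$ lies in socket $(1,1)$ of $[u,v]$. □

The three propositions give the dichotomy.

**Theorem 18** *Fix a symmetric constraint $R\subseteq\{0,\dots,T-1\}^k$, and let $n=mk$ be the number of variables of $R^{[m]}$.*

*(i) If $R$ is value-submodular, then $\mathrm{xc}(P(R,m,D))=O(n^2)$ for all domains $D$, and linear optimization over $P(R,m,D)$ takes polynomial time.*

*(ii) Otherwise, linear minimization over $P(R,m,D)$ is strongly NP-hard, even if all domains are windows and all coefficients are positive. Moreover, for every sufficiently large $m$ there are windows $D$ with $\mathrm{xc}(P(R,m,D))\ge2^{\Omega(\sqrt n)}$.*

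*The implied constants depend only on $R$.*

*Proof* Part (i) follows from (6) and the projection $s_j=\sum_t t\,y_{jt}$.

For (ii), Propositions 16 and 17 express $\mathrm{COR}(q)$ as an affine image of a face of a polytope with windows and $O(q^2)$ periods. Theorem 2 gives the lower bound. Intermediate values of $m$ are reached by appending periods whose variables are all fixed.

Now take a graph on $q$ vertices and an integer $\gamma_0$ with $0\le\gamma_0\le q^2$. On the face $\Gamma=0$, the cut size $\sum_{uv}(x_u+x_v-2x_ux_v)$ equals a linear function $c_0y$ with polynomially bounded integer coefficients. Off this face, solutions have $\Gamma\ge1$. Hence a cut of size at least $\gamma_0$ exists if and only if some solution satisfies

$$-c_0y+(1+\|c_0\|_1)\,\Gamma(y)\le-\gamma_0 .$$

Proposition 16(ii) completes the reduction. □

**Corollary 19** *For all fixed integers $p\ge2$ and $\delta\ge1$, there are instances of (1) with an arbitrarily large number $n$ of tasks and $\mathrm{xc}(P_S)\ge2^{\Omega(\sqrt n)}$.*

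*Proof* Take windows for $R_p^{[m]}$, with $R_p$ as in Example 1. Regard the $2m$ variables as tasks on one machine. In each period, add a fixed task starting at distance $2p+1$ from the start of the period.

The other tasks can then start only at distances $0,\dots,p+1$. At most two of them fit in a period, so exactly two do. The integer schedules are therefore the solutions of $R_p^{[m]}$, together with the fixed tasks. Apply Theorem 18(ii) and Lemma 6. □

## 5 Conclusions

The generalized polymatroid found by Magos and Mourtos depends on the common window in an essential way. With individual windows and $p\ge2$, a feasible schedule can still be found efficiently. However, the best bound on a sum of start times is strongly NP-hard to compute, and the convex hull has no polynomial-size extended formulation in general. The latter statement needs no complexity assumption.

Submodularity still marks the boundary, provided that it is measured on the values. For a fixed symmetric constraint repeated over periods, it is necessary and sufficient for polynomial-size formulations under all windows. Unless P = NP, it is also necessary and sufficient for polynomial-time linear optimization.

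Our proof of this dichotomy uses the fact that each period contains a prescribed number of variables. The classification when that number may vary remains open.

## Appendix

*Proof of Theorem 13* We express due dates in terms of start times, so that task $j$ costs $w_j\max\{0,s_j-d_j\}$. Take a maximum cut instance with $\mu\ge1$ edges and no isolated vertices. Put

$$\nu=6\mu,\qquad G=2\nu^3,\qquad M_0=8\mu+2\nu^2G,\qquad M=M_0+G^2 .$$

The weights below become polynomially bounded positive integers after multiplication by $\nu pG$.

*Frame.* The stops are $4,8,\dots,8\mu$. The three positions before each stop are slots and form a *group*. Number these $\nu$ *left slots* $a=1,\dots,\nu$ in time order. Put $\theta=\beta_{M_0}$. There are also $4\mu$ *right slots*. The one numbered $b\in\{1,\dots,4\mu\}$ is position $M_0-bG$, with base time $\theta-bpG$.

Each filler is released at the lower end of its window, is due at the upper end, and has weight $4\nu^3$.

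*Tasks.* Assign two groups to each edge $uv$. In both groups, the first slot belongs to $u$ and the second to $v$. The third slot has a *meter* task of weight $1/\nu$, released and due at the base time of that slot.

Suppose vertex $v$ owns the left slots $a_1,\dots,a_r$. Give it right slots $b_1,\dots,b_r$ of its own. For each $i$, create a *choice task* $(a_i,b_i)$ of type 1 and a choice task $(a_i,b_{i+1})$ of type 0, with indices taken cyclically. The choice task $(a,b)$ is released at the base time of left slot $a$ and has

$$w=\frac{2b}{pG},\qquad d=\Big\lfloor\theta-\frac{a+b^2+\nu^2}{w}\Big\rfloor. \tag{9}$$

Note that $\beta_{8\mu}=\theta-2\nu^2pG\le d\le\theta$. So a choice task costs nothing in a left slot.

Finally, increase some release dates by one. In the first group of edge $uv$, do this for the type 1 task of $u$ and the type 0 task of $v$. In the second group, do it for the type 0 task of $u$ and the type 1 task of $v$. Altogether there are $10\mu$ choice and meter tasks, and $10\mu$ slots.

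*Schedules from cuts.* Let $x\in\{0,1\}^V$. For each $v$, place its tasks of type $x_v$ in their left slots and its other tasks in their right slots. Place the meters in their own slots, and start everything as early as possible.

Both meters of edge $uv$ are late if $x_u=x_v$, and exactly one is late otherwise. No right slot is late. By (9), a choice task $(a,b)$ in its right slot costs $a-b^2+\nu^2$ plus a rounding error in $[0,w)$. Since $w\le1/(2\nu^2)$, these errors total less than $1/(2\nu)$. The whole schedule costs less than $4\nu^3$.

*Optimal schedules.* Some optimal schedule is integer, because tasks can be shifted to the left. In it, no filler leaves its window, since that would cost at least $4\nu^3$. No other task starts after $\beta_M=\theta+pG^2$, since that would cost more than $2G=4\nu^3$. Thus Lemma 8 applies.

Give left slot $a$ the price $a$, and right slot $b$ the price $b^2-\nu^2$. The *charge* of a choice or meter task is its cost plus the price of the slot it occupies. Every slot is filled once, so the total charge differs from the objective by a known constant.

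A choice task $(a,b)$ has charge $a$ in left slot $a$. It cannot use an earlier left slot, and has charge at least $a+1$ in a later one. In right slot $b'$, its charge is at least

$$w(\theta-b'pG-d)+b'^2-\nu^2\ \ge\ a+(b-b')^2 .$$

The meter of left slot $a$ has charge $a$ there, or $a+1/\nu$ if it is late. In a later left slot its charge is at least $a+1$. In a right slot its tardiness is at least $\nu^2pG$, so its charge is again at least $a+1$.

Let $\Sigma$ be the sum of the numbers $a$ over all choice and meter tasks. If some task is outside its designated slot or slots, the total charge is at least $\Sigma+1$. The schedules obtained from cuts have total charge less than $\Sigma+\frac13+\frac1{2\nu}$. Hence all tasks use their designated slots in the optimal schedule.

Following the cycle of slots of a vertex $v$ shows that its left slots all hold tasks of one type $x_v$. By Lemma 8, at least $2\mu-\mathrm{cut}(x)$ meters are late, where $\mathrm{cut}(x)$ is the number of edges $uv$ with $x_u\ne x_v$. If $\chi$ is the size of a maximum cut, the optimal total charge therefore lies in

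$$\Big[\Sigma+\frac{2\mu-\chi}{\nu},\ \ \Sigma+\frac{2\mu-\chi}{\nu}+\frac1{2\nu}\Big).$$

These intervals are disjoint for different integers $\chi$, so the optimal value determines $\chi$. □
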